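\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tv}{\mathbf{t}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\mc}{\rightsquigarrow}
\newcommand{\cst}[2]{#1\langle #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\phi}{\varphi}

\title{Axiomatizing Three-Valued Logics with\\ Standard Negation and a Normal Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
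Three-valued logics commonly keep the classical truth tables on the two classical values and differ in their treatment of the third, the gap. We solve the finite axiomatizability problem for all three-valued matrices of finite signature that designate truth but not falsity, and that define the standard negation and a normal disjunction (one that is classical on the classical values). The other connectives are arbitrary. If the gap is designated, as in Cooper's Logic of Ordinary Discourse, a finite single-conclusion Hilbert calculus always exists. If it is not, such a calculus fails to exist exactly when all connectives are stable in the sense of Berry and some operation definable with the classical constants is \emph{opaque}, meaning that its classical outputs cannot be definably reassigned. This criterion is decidable. It implies that, with standard negation, every choice of normal tables for the usual connectives gives a finitely axiomatizable logic. It also yields a fragment of strong Kleene logic, lying between the logics of Bochvar and McCarthy, that has no finite calculus.
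\end{abstract}

\section{Introduction}

A three-valued logic is usually built on top of the classical one. The connectives keep their familiar tables on $\tv$ and $\fv$, and one decides what they do with a third value $\uv$, the \emph{gap}. Different decisions produce the strong and weak Kleene logics, those of \L ukasiewicz, Soboci\'nski and McCarthy, and Cooper's Logic of Ordinary Discourse~\cite{Cooper} (see~\cite{chapter} for a survey). Every finite matrix has a finite multiple-conclusion calculus~\cite{SS}. The existence of a finite Hilbert calculus of the traditional, single-conclusion kind is more delicate. Rautenberg~\cite{Rautenberg} proved that every two-valued matrix has one, while Wro\'nski~\cite{Wronski} found a three-valued matrix that has none (see also~\cite{Palasinska}).

The standard positive methods need connectives that behave classically on \emph{all} truth values. Rosser and Turquette~\cite{RT} and Anshakov and Rychkov~\cite{AR} use two-valued operators that detect each value. Shoesmith and Smiley~\cite{SS} use a connective with the deductive behaviour of a disjunction or an implication. Logics lacking these resources have called for individual treatment. Even for Bochvar's weak Kleene logic, a finite calculus was found only recently~\cite{WK}.

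Our starting point is an observation of Greati, Marcelino and Rivieccio~\cite{OL}. Cooper's disjunction (Figure~\ref{fig:tables}) is classical on $\tv$ and $\fv$, but it is not a disjunction deductively, since Cooper designates $\uv$ and $\uv\lor\fv=\fv$. They show that a genuine disjunction can nevertheless be defined from it and negation. This gives finite calculi, all at once, for the expansions of the $\{\neg,\lor\}$-fragment of the structural companion of Cooper's logic. They also propose studying Cooper's tables with other designated values, such as $\tv$ alone. A general question lies behind this. Is it enough for finite axiomatizability that negation be standard and disjunction be classical \emph{on the classical values}, whatever the latter does with the gap and whatever other connectives are present?

\begin{figure}[t]
\centering
\begin{tabular}{@{}c|ccc@{}}
\toprule
$\lor_{\mathrm{OL}}$&$\fv$&$\uv$&$\tv$\\ \midrule
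$\fv$&$\fv$&$\fv$&$\tv$\\ $\uv$&$\fv$&$\uv$&$\tv$\\ $\tv$&$\tv$&$\tv$&$\tv$\\
\bottomrule
\end{tabular}\quad
\begin{tabular}{@{}c|ccc@{}}
\toprule
$\lor_{\mathrm{WK}}$&$\fv$&$\uv$&$\tv$\\ \midrule
$\fv$&$\fv$&$\uv$&$\tv$\\ $\uv$&$\uv$&$\uv$&$\uv$\\ $\tv$&$\tv$&$\uv$&$\tv$\\
\bottomrule
\end{tabular}\quad
\begin{tabular}{@{}c|ccc@{}}
\toprule
$\mc$&$\fv$&$\uv$&$\tv$\\ \midrule
$\fv$&$\tv$&$\tv$&$\tv$\\ $\uv$&$\uv$&$\uv$&$\uv$\\ $\tv$&$\fv$&$\uv$&$\tv$\\
\bottomrule
\end{tabular}\quad
\begin{tabular}{@{}c|ccc@{}}
\toprule
$L$&$\fv$&$\uv$&$\tv$\\ \midrule
$\fv$&$\tv$&$\tv$&$\tv$\\ $\uv$&$\uv$&$\uv$&$\uv$\\ $\tv$&$\tv$&$\uv$&$\tv$\\
\bottomrule
\end{tabular}
\caption{Cooper's disjunction, weak Kleene disjunction, McCarthy's implication~\cite{McCarthy}, and the operation $L$. Rows give the first argument.}
\label{fig:tables}
\end{figure}

We answer this question completely, for finite signatures and for the two usual designated sets, $\{\uv,\tv\}$ and $\{\tv\}$. With $\{\uv,\tv\}$ the answer is yes. With $\{\tv\}$ it depends on a notion from the semantics of programming languages, Berry's \emph{stability}~\cite{Berry}. A single unstable connective guarantees a finite calculus, even if no genuine disjunction is definable. When all connectives are stable, each classical output is explained by a unique minimal part of the input. A finite calculus then exists exactly when, for every operation definable with $\tv$ and $\fv$, the language can tell these minimal parts apart.

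The dividing line passes between familiar systems. Adding the operation $L$ of Figure~\ref{fig:tables} to Bochvar's logic destroys finite axiomatizability. Adding McCarthy's implication restores it, and adding Berry's well-known non-sequential function destroys it again.

Section~\ref{sec:prelim} fixes the terminology and states the classification (Theorem~\ref{thm:main}). Section~\ref{sec:pos} produces the finite calculi, and Section~\ref{sec:neg} proves that none exists in the remaining cases. Section~\ref{sec:app} derives a decision procedure and further consequences, including one for Cooper's non-structural form of consequence. Section~\ref{sec:fut} lists what remains open.

\section{Logical preliminaries}\label{sec:prelim}

All signatures are finite. Let $O_3=\{\fv,\uv,\tv\}$, and let $B=\{\fv,\tv\}$ be the set of \emph{classical} values. A \emph{matrix} $\M=\langle\mathbf A,D\rangle$ consists of an algebra and a set of designated elements. A \emph{valuation} is a homomorphism from the formula algebra to $\mathbf A$. We write $\Gamma\vdash_\M\phi$ if every valuation that maps $\Gamma$ into $D$ also maps $\phi$ into $D$. For finite $\M$ this relation is finitary.

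A \emph{rule} $\Phi/\psi$ has finitely many premises, possibly none, and is \emph{sound} if $\Phi\vdash_\M\psi$. We call $\M$ \emph{finitely axiomatizable} if $\vdash_\M$ is derivability by the substitution instances of finitely many rules. A \emph{proper disjunction} is a binary formula whose value is designated exactly when at least one argument is.

\begin{theorem}[{\cite[Thms.~5.37 and 19.12]{SS}}]\label{thm:ss}
A finite matrix with a proper disjunction is finitely axiomatizable.
\end{theorem}

We identify formulas with the operations they define. A \emph{polynomial} is an operation defined by a formula in which the constants $\fv$ and $\tv$ may also be used. The constant $\uv$ is \emph{not} supplied.

\begin{definition}\label{def:bb}
A matrix on $O_3$ is \emph{Boolean-based} if $D$ is $\{\tv\}$ or $\{\uv,\tv\}$, and there are formulas $\neg x$ and $x\lor y$ such that $\neg$ exchanges $\fv$ and $\tv$ and fixes $\uv$, and $\lor$ agrees with classical disjunction on $B$.
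\end{definition}

No condition is placed on the other connectives, which may return $\uv$ on classical inputs, as Cooper's conditional does. Put $\cst{\tv}{x}=x\lor\neg x$ and $\cst{\fv}{x}=\neg\cst{\tv}{x}$, so that $\cst{b}{x}=b$ for $x\in B$. A \emph{retraction} is a map $O_3\to B$ fixing $\fv$ and $\tv$. The \emph{weak Kleene extension} of a Boolean function returns $\uv$ whenever some argument is $\uv$.

\begin{lemma}\label{lem:def}
Let $\M$ be Boolean-based.
\begin{enumerate}
\item If $e$ is a retraction, every operation $O_3^n\to B$ with $n\ge1$ is a composite of $e$, $\neg$ and $\lor$.
\item If none of $\fv\lor x$, $x\lor\fv$, $x\lor x$ is a retraction, then the weak Kleene extension of every Boolean function of positive arity is defined by a formula.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The classical values $e(x)$ and $\neg e(\neg x)$ together determine $x$, and $\neg,\lor$ are functionally complete on $B$.

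2. The three maps fix $B$, so they send $\uv$ to $\uv$. Hence $z=\cst{\fv}{x_1}\lor\dots\lor\cst{\fv}{x_n}$ is $\fv$ on classical tuples and $\uv$ on all others. Put $s(y)=y\lor z$. If $z=\fv$, then $s$ fixes $B$. If $z=\uv$, then $s$ sends $\fv$ and $\uv$ to $\uv$, so $s(s(y))\in\{\tv,\uv\}$ and $s(\neg s(s(y)))=\uv$. If $\beta$ computes the given function on $B$, the required formula is thus $\neg s(\neg s(s(\beta)))$.
\end{proof}

Write $a\sqsubseteq b$ if $a=\uv$ or $a=b$, and extend this \emph{information order} to tuples componentwise. Two tuples are \emph{compatible} if they have a common upper bound. The \emph{support} of a tuple is $\supp a=\{i: a_i\in B\}$, and the \emph{domain} of an operation is $\dom g=\{a: g(a)\in B\}$. A position is \emph{mandatory} for $g$ if it lies in the support of every member of $\dom g$.

An operation $g$ is \emph{stable}~\cite{Berry} if it is monotone and preserves meets of compatible tuples. Equivalently, it is monotone and its domain is closed under such meets. If all connectives are stable, so are all polynomials. The \emph{trace} $\Tr g$ of a stable operation is the set of minimal elements of its domain. Distinct members of the trace are incompatible, and every member of the domain lies above exactly one of them.

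\begin{definition}
A stable operation is \emph{eager} if all members of its trace have the same support, and \emph{lazy} otherwise. A set $X\subseteq O_3^n$ is \emph{free} in $\M$ if every map $X\to B$ is the restriction of a polynomial. A stable operation is \emph{opaque} in $\M$ if its trace is not free.
\end{definition}

In a Boolean-based matrix, $X$ is free exactly when any two of its members are separated by a polynomial that is classical on all of $X$. Using projections, we see that eager operations are never opaque, and that any two incompatible tuples form a free set.

\begin{theorem}\label{thm:main}
For a Boolean-based matrix $\M$, the following are equivalent.
\begin{enumerate}
\item $\M$ is not finitely axiomatizable.
\item $D=\{\tv\}$, all connectives are stable, and some polynomial is opaque.
\item $D=\{\tv\}$, all connectives are stable, and either some connective is opaque, or some connective is lazy and $\mc$ is not a polynomial.
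\end{enumerate}
\end{theorem}

\section{Hilbert-style axiomatizations}\label{sec:pos}

We prove here that $\M$ is finitely axiomatizable whenever condition (3) fails. Throughout, $\M$ is Boolean-based.

\subsection{Designated gap}

The first result extends the observation of~\cite{OL} from Cooper's disjunction to every normal one.

\begin{theorem}\label{thm:designated}
If $D=\{\uv,\tv\}$, then $\M$ has a proper disjunction, and so is finitely axiomatizable.
\end{theorem}
\begin{proof}
Let $h(x,y)$ be $\fv$ at $(\fv,\fv)$ and $\tv$ elsewhere. If Lemma~\ref{lem:def}(2) applies, take $\lor_{\mathrm{WK}}$. If $x\lor x$ is a retraction, take $h$, which is definable by Lemma~\ref{lem:def}(1).

Otherwise $\uv\lor\uv=\uv$, and $\fv\lor x$ or $x\lor\fv$ is a retraction. Express $h$ through this retraction and replace the constant $\fv$ by $\cst{\fv}{z}$. We obtain a $\{\neg,\lor\}$-formula $H(z,x,y)$ equal to $h(x,y)$ whenever $z\in B$. Put $s(x,y)=H(x,x,y)$, and note that $s(\uv,\uv)=\uv$. If $s(\uv,\fv)=s(\uv,\tv)=\uv$, then $s$ is a proper disjunction. If instead $s(\uv,b)\in B$ for some $b\in B$, then $z=s(x,\cst{b}{y})$ is classical except at $(\uv,\uv)$. With this $z$, the formula $H(z,x,y)$ is $\uv$ at $(\uv,\uv)$ and agrees with $h$ elsewhere.
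\end{proof}

\subsection{Undesignated gap: reductions}\label{ss:reductions}

From now until the end of the proof of Theorem~\ref{thm:opaque}, let $D=\{\tv\}$.

\begin{lemma}\label{lem:constants}
$\M$ is finitely axiomatizable if and only if its expansion $\M^+$ by the constants $\fv,\tv$ is.
\end{lemma}
\begin{proof}
A calculus for $\M$ becomes one for $\M^+$ on adding the axioms $\tv$ and $\neg\fv$. Indeed, in a valid inference the constants can be replaced by fresh variables $p,q$, with extra premises $p,\neg q$.

Conversely, take a finite calculus for $\M^+$. In each rule, replace every constant $b\in B$ by $\cst{b}{z}$, with $z$ fresh, and add the premise $z$. The resulting rules are sound. If $\M$ has theorems, add one as an axiom. Given $\Gamma\vdash_\M\phi$, let $\gamma$ be a member of $\Gamma$ or this axiom. Replacing $b$ by $\cst{b}{\gamma}$ in a derivation for $\M^+$ gives a derivation in the new calculus.
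\end{proof}

Adding these constants does not affect conditions (2) and (3) either, so \emph{we assume that they are in the signature}.

If some retraction is a polynomial, Lemma~\ref{lem:def}(1) gives a proper disjunction. Retractions are not monotone, so in that case some connective is unstable and Theorem~\ref{thm:main} holds. Hence \emph{we assume that no retraction is a polynomial}. By Lemma~\ref{lem:def}(2), we may then take $\lor$ to be $\lor_{\mathrm{WK}}$, and define $\land$ and $\leftrightarrow$ from it as usual. Now $\cst{b}{\uv}=\uv$, and $\dd(x):=\cst{\tv}{x}$ is designated exactly when $x$ is classical.

The completeness proofs below share a common plan. Each appeals to finitely many sound rules, which depend only on $\M$, and our calculus consists of these rules. We suppose that $\Gamma\vdash_\M\phi$ although $\phi$ is not in the set $T$ of formulas derivable from $\Gamma$. We then construct a valuation that designates $T$ but not $\phi$, a contradiction. Put
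\[
C=\{\psi:\dd(\psi)\in T\}.
\]
By evident sound rules, $C$ contains $T$ and the constants and is closed under $\neg$ and $\lor$. Moreover, if $g(\bar\psi)\in C$ for a connective $g$, then $\psi_i\in C$ for each mandatory $i$. A \emph{character} is a map $w\colon C\to B$ that commutes with $\neg$ and $\lor$ and is $\tv$ on $T$.

\begin{lemma}\label{lem:local}
Finitely many sound rules ensure (1) below. For any fixed list of formulas $\alpha_1(\bar x),\dots,\alpha_r(\bar x)$, finitely many more ensure (2).
\begin{enumerate}
\item Characters exist, and each $\beta\in C\setminus T$ is sent to $\fv$ by some character. If $F\subseteq C$ is closed under $\land$ and $\neg\beta\notin T$ for all $\beta\in F$, then some character is $\tv$ on $F$.
\item \emph{(Locality)} If $w$ is a character and all $\alpha_i(\bar\psi)$ lie in $C$, then some tuple $a$ over $O_3$ satisfies $\alpha_i(a)=w(\alpha_i(\bar\psi))$ for all $i$.
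\end{enumerate}
\end{lemma}
\begin{proof}
1. Fix a finite calculus for classical logic whose only rule is modus ponens. This rule is sound for $\M$, and so is $\dd(p_1),\dots,\dd(p_k)/\alpha$ for each axiom $\alpha(p_1,\dots,p_k)$. Identifying $\beta,\gamma\in C$ when $\beta\leftrightarrow\gamma\in T$ therefore gives a Boolean algebra with top element $T$. It is non-trivial, because $\fv/q$ is sound and $\phi\notin T$. Apply the ultrafilter theorem.

2. Let $\alpha_i'$ be $\alpha_i$ or $\neg\alpha_i$, according as $w(\alpha_i(\bar\psi))$ is $\tv$ or $\fv$. If there is no such tuple, then
\[
\dd(\alpha_1),\dots,\dd(\alpha_r)\ /\ \neg(\alpha_1'\land\dots\land\alpha_r')
\]
is sound. Its conclusion, instantiated at $\bar\psi$, lies in $T$ but has $w$-value $\fv$.
\end{proof}

\subsection{Unstable connectives}

Call $\M$ \emph{uniform} if, for each connective $g$, membership of $a$ in $\dom g$ depends only on $\supp a$. The same then holds for every polynomial. We use two auxiliary operations. The operation $x\sqcup y$ is $\uv$ at $(\uv,\uv)$ and $\tv$ elsewhere. The operation ${\circ}x$ is $\tv$ on $B$ and $\fv$ at $\uv$.

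\begin{lemma}\label{lem:unstable}
Suppose that some connective is unstable.
\begin{enumerate}
\item At least one of $\sqcup$ and $\circ$ is a polynomial.
\item If $\M$ is not uniform, then $\sqcup$ is a polynomial, and there is a polynomial $\tau$ such that $\tau(\uv,y)\in B$ exactly when $y=\tv$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $g$ be unstable. Suppose first that $a\sqsubseteq a'$, $a\in\dom g$ and $a'\notin\dom g$. Substitute into $g$ the constant $a_i$ at $i\in\supp a$, the formula $\cst{a'_i}{y}$ at $i\in\supp a'\setminus\supp a$, and $\dd(x\land y)$ elsewhere. Applying $\dd$ gives a polynomial $h(x,y)$ such that $h(x,\uv)=\tv$, $h(\uv,y)=\uv$ for $y\in B$, and $h$ is constant on $B^2$. If this constant is $\tv$, then $x\sqcup y=h(x,h(x,y))$. If it is $\uv$, put $\nu(y)=h(y,y)$; then $x\sqcup y=\nu(\nu(x)\land\nu(y))$.

So assume that $\dom g$ is upward closed. Suppose that compatible $a,b\in\dom g$ have their meet outside $\dom g$. Substitute $a_i$ on $\supp a\cap\supp b$, $\cst{a_i}{x}$ on the rest of $\supp a$, $\cst{b_i}{y}$ on the rest of $\supp b$, and $x$ elsewhere. Applying $\dd$ gives $\sqcup$.

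In the remaining case, $g(a)\ne g(a')$ for some $a\sqsubseteq a'$ in $\dom g$. A classical tuple above $a'$ differs in value from $a$ or from $a'$, so we may assume that $a'$ is classical. Replacing each gap $a_i$ by $\cst{a_i'}{x}$ gives ${\circ}x$ or its negation.

2. There are two tuples with the same support, differing in one position, exactly one of which lies in the domain of some connective. Put $y$ or $\neg y$ in that position and $z$ in place of the gaps, and conjoin $\dd(y)$. This gives $\tau(z,y)$. By (1), we may assume that $\circ$ is a polynomial. If $B$ were not closed under the connectives, the constant $\uv$ would be a polynomial and ${\circ}\tau(\uv,y)$ a retraction. So $B$ is closed, and $x\sqcup y=\dd(\tau(x,{\circ}y))$.
\end{proof}

\begin{lemma}\label{lem:K}
Let $g$ be a connective with $B^n\subseteq\dom g$ whose restriction to $B^n$ depends on a non-mandatory position. Then some polynomial $K$ satisfies $K(\fv,x)=x$ for $x\in B$ and $K(\tv,x)\in B$ for all $x$. In particular, $\M$ is not uniform.
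\end{lemma}
\begin{proof}
Let $b\in B^n$ witness dependence on position $i$, and take $a\in\dom g$ with $a_i=\uv$. Substitute $x$ at $i$, and $\cst{b_j}{x}$ at the other gaps $j$ of $a$. At $j\in\supp a$, substitute a Boolean function of $y$ with value $a_j$ at $\tv$ and $b_j$ at $\fv$. The result or its negation is $K(y,x)$. If $\M$ were uniform, $K(\fv,x)$ would be a retraction.
\end{proof}

\begin{proposition}\label{prop:nonuniform}
If some connective is unstable and $\M$ is not uniform, then $\M$ is finitely axiomatizable.
\end{proposition}
\begin{proof}
Put $J(x,y)=\tau(y,x)\sqcup y$. This is $\tv$ if $x=\tv$ or $y\in B$, and $\uv$ otherwise. Hence $J(x,J(y,\uv))$ is a proper disjunction whenever the constant $\uv$ is available. We may therefore assume that $B$ is closed under the connectives. The expansion of $\M$ by $\uv$ still has a finite calculus, by Theorem~\ref{thm:ss}.

In each rule of that calculus, replace every formula $\alpha$ by $J(\alpha^z,z)$, where $\alpha^z$ has a fresh variable $z$ in place of $\uv$. The new rule is sound for $\M$: its conclusion is true if $z\in B$, and it expresses the old rule if $z=\uv$. Add the rule $x/J(x,z)$. Translating a derivation of $\phi$ from $\Gamma$ shows that
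\[
J(\phi,\psi)\in T\quad\text{for every formula }\psi .
\]
By the rule $J(x,x)/\dd(x)$ we get $\phi\in C$. Choose a character with $w(\phi)=\fv$. It suffices to extend $w$ to a valuation $v$.

Suppose first that the restriction of each connective to $B$ depends only on mandatory positions. For variables, put $v(p)=w(p)$ if $p\in C$, and $v(p)=\tv$ otherwise. Let $g(\bar\psi)\in C$, for a connective $g$. Apply locality to $y$, $g(\bar x)$, all $J(y,x_i)$ and the mandatory $x_i$, with $y:=\phi$ and $\bar x:=\bar\psi$. Since $J(\fv,a_i)=\tv$ forces $a_i\in B$, we obtain a \emph{classical} tuple $a$ with $g(a)=w(g(\bar\psi))$ and $a_i=w(\psi_i)$ for mandatory $i$. By induction, $v$ agrees with $w$ on $C$.

Otherwise take $K$ from Lemma~\ref{lem:K}. The sound rule $\dd(y),J(y,x)/\dd(K(y,x))$ shows that $K(\phi,\psi)\in C$ for all $\psi$. Put $v(\psi)=w(K(\phi,\psi))$. Locality for $y$, $K(y,g(\bar x))$ and all $J(y,x_i)$ and $K(y,x_i)$ gives $v(g(\bar\psi))=g(v(\bar\psi))$. Locality for $y$, $x$ and $K(y,x)$ shows that $v$ extends $w$.
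\end{proof}

Now let $\M$ be uniform. A set $S$ of positions is \emph{admissible} for $g$ if the tuples with support $S$ lie in $\dom g$. A position $i\in S$ is then \emph{essential for $S$} if two such tuples, differing only at $i$, have different values.

\begin{lemma}\label{lem:observer}
Let $\M$ be uniform, and let some connective $g$ have a non-mandatory position $i$ that is essential for some $S$. Then $\circ$ is a polynomial, and there is a polynomial $o$ with
\[
o(x,\uv)=x\ \text{ for }x\in B,\qquad o(x,y)\in B\ \text{ for }(x,y)\neq(\uv,\uv).
\]
If some subset of $S\setminus\{i\}$ is admissible, we can also arrange that $o(\uv,\uv)\in B$.
\end{lemma}
\begin{proof}
Let $a$, with support $S$, witness that $i$ is essential. Let $S'\not\ni i$ be admissible. Substitute $x$ at $i$, $a_j$ on $S\cap S'$, $\cst{a_j}{x}$ on the rest of $S$, $y$ on $S'\setminus S$, and $x\land y$ elsewhere. After negating if necessary, we obtain $o$ with $o(x,\uv)=x$ for $x\in B$ and $o(\uv,y)\in B$ for $y\in B$. If $S'\subseteq S$, then also $o(\uv,\uv)\in B$.

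If the full set of positions were not admissible, replacing the gaps of $a$ by $x$ would give a polynomial $\nu(x)$ that is classical exactly at $\uv$. Then $o(x,\nu(x))$ would be a retraction. So $o$ is classical on $B^2$ as well. Finally, neither $o(x,\tv)$ nor its negation is a retraction, so $o(\fv,\tv)=o(\tv,\tv)=:c$. Hence $o(\neg c,\dd(y))$ is ${\circ}y$ or its negation.
\end{proof}

\begin{proposition}\label{prop:uniform}
If some connective is unstable and $\M$ is uniform, then $\M$ is finitely axiomatizable.
\end{proposition}
\begin{proof}
Identifying $\fv$ with $\tv$ gives a two-element quotient $\mathbf Q$ of $\mathbf A$, in which we designate the class $B$. Given a valuation $h$ into $\mathbf Q$, call $\psi$ \emph{present} if $h(\psi)=B$, and \emph{absent} otherwise. We shall choose $h$ and a character $w$ so that all members of $C$ are present, and either $\phi$ is absent or $\phi\in C$ and $w(\phi)=\fv$. We shall also extend $w$ to a $B$-valued map on a set $C'\supseteq C$ of present formulas, in such a way that the following holds for every connective $g$.
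\begin{quote}
$(*)$ Let $g(\bar\psi)\in C'$ and $S=\{i:\psi_i\text{ is present}\}$. If $\supp b=S$, and $b_i=w(\psi_i)$ whenever $\psi_i\in C'$, then $g(b)=w(g(\bar\psi))$.
\end{quote}
This suffices. Let $v(p)$ be $\uv$ if $p$ is absent, $w(p)$ if $p\in C'$, and $\tv$ otherwise. By uniformity, $v$ is classical exactly on the present formulas. By $(*)$ and induction, it agrees with $w$ on $C'$. So it designates $T$ but not $\phi$.

\smallskip
\emph{Case 1: $\circ$ is not a polynomial.} Then $\sqcup$ is one, and it is a proper disjunction for the matrix on $\mathbf Q$. Take a finite calculus for that matrix, and apply $\dd$ to all premises and conclusions. The resulting rules are sound for $\M$, and they make $C$ closed under the consequence of $\mathbf Q$.

If $C$ is not the set of all formulas, this gives an $h$ that designates $C$, and we can make $\phi$ absent if $\phi\notin C$. If $C$ is the set of all formulas, no variable-free formula $\alpha$ has value $\uv$, since $\dd(\alpha)/q$ would be sound. So $B$ is closed, and $h$ can be taken constantly equal to $B$. Choose a character $w$, with $w(\phi)=\fv$ if $\phi\in C$, and put $C'=C$.

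We claim that compatible $a,a'\in\dom g$ have the same value. Suppose not. If $B^n\subseteq\dom g$, one of them differs in value from a common classical upper bound, and we obtain $\circ$ as in Lemma~\ref{lem:unstable}. Otherwise the constant $\uv$ is a polynomial, and so is an operation $\nu$ that is classical exactly at $\uv$, as in Lemma~\ref{lem:observer}. Substitute $a_j$ on $\supp a\cap\supp a'$, $\cst{a_j}{x}$ on the rest of $\supp a$, $\cst{a'_j}{\nu(x)}$ on the rest of $\supp a'$, and $\uv$ elsewhere. This gives $\circ$ or its negation, and the claim follows.

By Lemma~\ref{lem:observer}, every essential position is mandatory. So two members of $\dom g$ with the same mandatory entries can be made compatible without changing their values. Hence, on $\dom g$, the value of $g$ depends only on the mandatory entries. Locality for $g(\bar x)$ and the mandatory $x_i$ now yields $(*)$.

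\smallskip
\emph{Case 2: $\circ$ is a polynomial.} Every ${\circ}\psi$ lies in $C$, and $\psi\in C$ exactly when ${\circ}\psi\in T$. Choose a character with $w(\phi)=\fv$ if $\phi\in C$, and with $w({\circ}\phi)=\fv$ otherwise. Declare $\psi$ present when $w({\circ}\psi)=\tv$. By locality for ${\circ}g(\bar x)$ and all ${\circ}x_i$, this defines a valuation $h$ into $\mathbf Q$.

Suppose that every essential position is mandatory, or that no formula is absent. Take $C'=C$. The positions essential for the set $S$ in $(*)$ are mandatory; in the second alternative this holds by Lemma~\ref{lem:K}, since $S$ is full. Locality for $g(\bar x)$, all ${\circ}x_i$ and the mandatory $x_i$ gives $(*)$.

Otherwise take $o$ from Lemma~\ref{lem:observer}, with $o(\uv,\uv)\in B$ if the lemma provides such an operation for some connective. Let $C'$ consist of the present $\psi$ for which $o(\psi,\zeta)\in C$ for some absent $\zeta$, called a \emph{witness}. Put $w(\psi)=w(o(\psi,\zeta))$. The rule $\dd(x)/\dd(o(x,y))$ gives $C\subseteq C'$. Locality for ${\circ}y,{\circ}y',o(x,y),o(x,y')$ shows that the definition does not depend on the witness. Locality for $x,{\circ}y,o(x,y)$ shows that it extends the character.

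Let $g(\bar\psi)\in C'$ have witness $\zeta$, and let $i$ be essential for $S$. We check that $\psi_i\in C'$. If $o(\uv,\uv)\in B$, then $C'$ contains every present formula. If not, $\dd(o(x,y))=x\sqcup y$, and no subset of $S\setminus\{i\}$ is admissible. Let $y'$ be the $\sqcup$-combination of $y$ and the $x_j$ with $j\notin S$. Then
\[
\dd(o(g(\bar x),y))\ /\ \dd(o(x_i,y'))
\]
is sound, since $x_i=y'=\uv$ forces $y=g(\bar x)=\uv$. The instance of $y'$ at $\zeta,\bar\psi$ is absent, so it is a witness for $\psi_i$.

Finally, apply locality to all ${\circ}x_j$, to ${\circ}y$ and $o(g(\bar x),y)$, and to ${\circ}y_i$ and $o(x_i,y_i)$ for the essential $i$, instantiating $y$ and the $y_i$ by witnesses. We get a tuple $a$ with support $S$ such that $g(a)=w(g(\bar\psi))$ and $a_i=w(\psi_i)$ for all essential $i$. This proves $(*)$.
\end{proof}

\subsection{Stable connectives}

\begin{proposition}\label{prop:stable}
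Let all connectives be stable. Suppose either that they are all eager, or that none is opaque and $\mc$ is a polynomial. Then $\M$ is finitely axiomatizable.
\end{proposition}
\begin{proof}
Suppose that all connectives are eager, so that each depends only on its mandatory positions. Given a character $w$, put $v(p)=w(p)$ for variables $p\in C$, and $v(p)=\uv$ for the others. By locality and induction, $v$ extends $w$. If $\phi\in C$, choose $w(\phi)=\fv$.

If $\phi\notin C$, descend from $\phi$ through mandatory positions to a subformula $\chi\notin C$ all of whose mandatory arguments lie in $C$. It suffices to arrange that $v(\chi)=\uv$, and this is automatic if $\chi$ is a variable. If $\chi=g(\bar\psi)$, let $\beta(\bar x)$ be a Boolean combination of constants and all the mandatory $x_i$ that is $\tv$ exactly on $\dom g$. Then $\beta(\bar\psi)\in C\setminus T$, since $\beta(\bar x)/\dd(g(\bar x))$ is sound. Choose $w(\beta(\bar\psi))=\fv$.

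Now suppose that $\mc$ is a polynomial and no connective is opaque. The set $F=\{\beta\in C:\neg\beta\mc\phi\in T\}$ is closed under $\land$, by the sound rule
\[
\neg x\mc z,\ \neg y\mc z\ /\ \neg(x\land y)\mc z .
\]
By modus ponens for $\mc$, no member of $F$ has its negation in $T$. Take a character $w$ that is $\tv$ on $F$, and put
\[
T'=\{\psi:\beta\mc\psi\in T\text{ for some }\beta\in C\text{ with }w(\beta)=\tv\}.
\]
Then $T\subseteq T'$, using $\beta=\tv$. Also $\phi\notin T'$, because $\beta\mc\phi\in T$ implies $\neg\beta\in F$.

We can make $T'$ closed under any given finite list of sound rules. To do so, combine the various $\beta$ by $\land$, and replace each rule $\Phi/\psi$ by the sound rule $\dd(y),\{y\mc\alpha:\alpha\in\Phi\}/y\mc\psi$, with $y$ fresh. In particular, $T'$ never contains both $\psi$ and $\neg\psi$.

If $\dd(\psi)\in T'$, then $\psi\in T'$ or $\neg\psi\in T'$. Indeed, let $\beta\mc\dd(\psi)\in T$ with $w(\beta)=\tv$, and put $\gamma=\beta\mc\psi$. Sound rules lead from $\beta\mc\dd(\psi)$ to each of
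\[
\dd(\gamma),\qquad(\beta\land\gamma)\mc\psi,\qquad(\beta\land\neg\gamma)\mc\neg\psi,
\]
and $w$ is $\tv$ on one of the two antecedents.

Let $v(\psi)$ be $\tv$ if $\psi\in T'$, $\fv$ if $\neg\psi\in T'$, and $\uv$ otherwise. We show that $v$ is a valuation. For a tuple $a$, put $\Lambda_a=\{x_i:a_i=\tv\}\cup\{\neg x_i:a_i=\fv\}$. If $a=v(\bar\psi)\in\dom g$, monotonicity makes $\Lambda_a/g(\bar x)$ or $\Lambda_a/\neg g(\bar x)$ sound, according to the value $g(a)$. So $v(g(\bar\psi))=g(a)$.

It remains to show that $v(g(\bar\psi))\in B$ implies $v(\bar\psi)\in\dom g$. For $m\in\Tr g$, take a polynomial $r_m$ that is $\tv$ at $m$ and $\fv$ on the rest of the trace. By monotonicity, the following rules are sound, where $\lambda$ ranges over $\Lambda_m$:
\[
\dd(g)/\dd(r_m),\qquad \dd(g),\{\neg r_m:m\in\Tr g\}/q,\qquad \dd(g),r_m/\lambda .
\]
The first two put some $r_m(\bar\psi)$ in $T'$, and the third gives $m\sqsubseteq v(\bar\psi)$.
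\end{proof}

\section{Non-finite axiomatizability}\label{sec:neg}

We keep the assumptions of Section~\ref{ss:reductions} and suppose that all connectives are stable. Recall from Figure~\ref{fig:tables} that $L(y,x)=y\mc\dd(x)$.

\begin{lemma}\label{lem:L}
If some polynomial is lazy, then $L$ is a polynomial. If moreover $L$ is not opaque, then $\mc$ is a polynomial.
\end{lemma}
\begin{proof}
Let $m,m'\in\Tr g$ and $i\in\supp m\setminus\supp m'$. Take classical tuples $a\sqsupseteq m$ and $a'\sqsupseteq m'$. Substitute $\cst{m_i}{x}$ at $i$. At each $j\ne i$, substitute a Boolean function of $y$ with value $a_j$ at $\tv$ and $a'_j$ at $\fv$. Since $m$ is the only member of the trace below $a$, applying $\dd$ and conjoining $\dd(y)$ gives $L(y,x)$.

The trace of $L$ is $\{(\fv,\uv),(\tv,\fv),(\tv,\tv)\}$. If a polynomial $K$ takes the values $\tv,\fv,\tv$ on these tuples, monotonicity gives $\dd(y)\land K(y,x)=y\mc x$.
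\end{proof}

An opaque operation lets us bury a subformula under a long sequence of case distinctions. The next proof shows that a rule of bounded depth can see through only boundedly many of them.

\begin{theorem}\label{thm:opaque}
Let $D=\{\tv\}$ and let all connectives be stable. If some polynomial is opaque, then $\M$ is not finitely axiomatizable.
\end{theorem}
\begin{proof}
Among the non-free subsets of traces of polynomials, choose one of least cardinality, say $X\subseteq\Tr g$. There are distinct $m,m'\in X$ that are not separated by any polynomial classical on $X$. Since $g$ is lazy, $L$ is a polynomial. Let $N\geq1$ bound the sizes of the traces of the connectives. Given a finite sound calculus, let $k$ bound the depth of its formulas (variables have depth $0$), and fix $n>kN$.

\smallskip
\emph{A valid inference.} For $i\in\supp m$, put
\[
E_i(\bar x,y)=\dd\bigl(g(x_1,\dots,x_{i-1},\ x_i\land L(x_i\leftrightarrow m_i,y),\ x_{i+1},\dots)\bigr).
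\]
For $a\in\Tr g$, the value $E_i(a,y)$ is $\tv$ if $a_i\neq m_i$. If $a_i=m_i$, it is $\dd(y)$, by minimality of $a$. Nesting all the $E_i$ in their last argument therefore gives a formula $E$ with
\[
E(m,y)=\dd(y),\qquad E(a,y)=\tv\quad(a\in X\setminus\{m\}).
\]
Take disjoint blocks of variables $\bar x^1,\dots,\bar x^n$ and two further variables $p,q$. Put
\[
\gamma(y)=E(\bar x^1,E(\bar x^2,\dots E(\bar x^n,y)\dots)),\qquad\sigma=p\land\dd(q).
\]
Since $\sigma\sqsubseteq p$ under every valuation, $\gamma(\sigma)\vdash_\M\gamma(p)$. We show that the calculus does not derive this inference.

\smallskip
\emph{A set of formulas separating premise and conclusion.} For $1\le j\le n$ and $a\in X\setminus\{m\}$, let the valuation $v_{j,a}$ assign $m$ to the blocks before the $j$-th, $a$ to the $j$-th block, and $\uv$ to all other variables. Let $v_*$ assign $m$ to every block and $\uv$ to all other variables. Extend $v_*$ to formulas by the truth tables, with one exception: the formula $\sigma$ receives $\tv$ instead of $\uv$. Thus $v_*$ is not a valuation. By monotonicity and induction, however,
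\begin{equation}\label{eq:below}
\alpha(v_*(\bar\psi))\sqsubseteq v_*(\alpha(\bar\psi))\quad\text{for all formulas }\alpha(\bar z)\text{ and }\bar\psi .
\end{equation}
For $0\le l\le n$, let $Z_l$ consist of $v_*$ and all $v_{j,a}$ with $j>l$. Every member of $Z_l$ assigns $m$ to the first $l$ blocks. Let $W$ be the set of formulas that are $\tv$ under all members of $Z_0$.

We have $\gamma(\sigma)\in W$, using~\eqref{eq:below} for $v_*$. On the other hand $v_*(\gamma(p))=\uv$, because $q$ does not occur in $\gamma(p)$. It remains to show that $W$ is closed under the calculus.

\smallskip
\emph{Claim 1.} Let $h$ be a connective and $l+N<n$. If $h(\bar\chi)$ is classical throughout $Z_l$, then a single member of $\Tr h$ lies below $v(\bar\chi)$ for all $v\in Z_{l+N}$.

\smallskip
The formula $h(\bar\chi)$ is not $\sigma$, since $v_{n,m'}\in Z_l$ gives $\sigma$ the value $\uv$. So each $v\in Z_l$ \emph{uses} a unique member of $\Tr h$, the one below $v(\bar\chi)$. For $j\ge l$, let $S_j$ be the set of those used by members of $Z_j$. The sets $S_l\supseteq\dots\supseteq S_{l+N}$ are non-empty and have at most $N$ elements. Hence $S_j=S_{j+1}$ for some $j$ with $l\le j<l+N$, and it suffices to show that this set is a singleton.

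For $a\in X\setminus\{m\}$, let $\mu(a)$ be used by $v_{j+1,a}$. Let $Y\subseteq S_j$ be the set of all $\mu(a)$. We first show:
\begin{equation}\label{eq:free}
\text{if }s\in S_{j+1}\text{ and }Y\cup\{s\}\text{ is free, then }s=\mu(m').
\end{equation}
Let $v\in Z_{j+1}$ use $s$. Choose a classical assignment $\hat v$ that is above $v$ on all variables and has $\hat v(p)=\hat v(q)=\tv$. In $\bar\chi$, fix all variables outside the block $\bar x^{j+1}$ according to $\hat v$. This gives a tuple $e(\bar x)$ of polynomials. By monotonicity,
\[
e(m)\sqsupseteq v(\bar\chi)\sqsupseteq s,\qquad
e(a)\sqsupseteq v_{j+1,a}(\bar\chi)\sqsupseteq\mu(a)\quad(a\in X\setminus\{m\}).
\]
The first inequality holds for $v=v_*$ too, because $p=q=\tv$ gives $\sigma$ the value $\tv$. If $s\ne\mu(m')$, take a polynomial $\rho$ that is classical on $Y\cup\{s\}$ and separates $s$ from $\mu(m')$. Then $\rho(e(\bar x))$ is classical on $X$ and separates $m$ from $m'$, which is impossible. This proves~\eqref{eq:free}.

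Now $|Y|<|X|$, so $Y$ is free by the choice of $X$. As $Y\subseteq S_j=S_{j+1}$, applying~\eqref{eq:free} to its members gives $Y=\{\mu(m')\}$. For any $s\in S_{j+1}$, the set $Y\cup\{s\}$ then consists of at most two members of a trace, and so is free. By~\eqref{eq:free} again, $s=\mu(m')$. This proves Claim~1.

\smallskip
\emph{Claim 2.} If $\alpha(\bar z)$ has depth at most $j$, $l+jN<n$, and $\alpha(\bar\psi)$ is classical throughout $Z_l$, then equality holds in~\eqref{eq:below}.

\smallskip
We use induction on $\alpha$, the case of a variable being trivial. Let $\alpha=h(\alpha_1,\dots,\alpha_r)$, and let $s\in\Tr h$ be given by Claim~1 for $\chi_i=\alpha_i(\bar\psi)$. For $i\in\supp s$, the formula $\chi_i$ has value $s_i$ throughout $Z_{l+N}$. By induction, $\alpha_i(v_*(\bar\psi))=s_i$. So $\alpha(v_*(\bar\psi))=h(s)$ is classical, and~\eqref{eq:below} is an equality.

\smallskip
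Finally, consider an instance at $\bar\psi$ of a rule of the calculus, with premises in $W$. By soundness, its conclusion is $\tv$ under every $v_{j,a}$. By Claim~2 with $l=0$, the premises of the rule are $\tv$ at the tuple $v_*(\bar\psi)$. Its conclusion is therefore $\tv$ at that tuple, and by~\eqref{eq:below} the instantiated conclusion is $\tv$ under $v_*$. So $W$ is closed under the calculus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:L} gives (3)$\Rightarrow$(2), and Theorem~\ref{thm:opaque} gives (2)$\Rightarrow$(1). If (3) fails, then $\M$ is finitely axiomatizable by Theorem~\ref{thm:designated}, the reductions of Section~\ref{ss:reductions}, and Propositions~\ref{prop:nonuniform}, \ref{prop:uniform} and~\ref{prop:stable}.
\end{proof}

\section{Applications}\label{sec:app}

\paragraph{Deciding finite axiomatizability.}
Stability and laziness can be read off the truth tables. The restrictions of polynomials to a set $X\subseteq O_3^n$ form the subalgebra of $\mathbf A^X$ generated by the projections and the two classical constants, and this subalgebra can be computed. So condition (3) of Theorem~\ref{thm:main} can be checked.

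\begin{corollary}
It is decidable whether a given Boolean-based matrix is finitely axiomatizable.
\end{corollary}

\paragraph{The usual connectives.}
The next result covers, for both designated sets, all ways of extending the classical tables of $\land$, $\lor$, $\to$ and $\leftrightarrow$ to the gap, together with the standard negation and any further unary connectives or constants. The logics of~\cite{WK} and McCarthy's logic are special cases.

\begin{corollary}\label{cor:usual}
Let $\M$ be Boolean-based, with connectives of arity at most two. Suppose that each binary connective maps $B^2$ into $B$ and depends there on both arguments. Then $\M$ is finitely axiomatizable.
\end{corollary}
\begin{proof}
We may assume that $D=\{\tv\}$, that all connectives are stable, and that some connective is lazy. Any lazy connective $g$ is binary. Up to the order of its arguments, its trace is $\{(b,\uv),(\neg b,\fv),(\neg b,\tv)\}$ for some $b\in B$, and $g(\neg b,\fv)\ne g(\neg b,\tv)$. The first projection and $g$ itself separate these tuples, so $g$ is not opaque. Moreover $x\mc y=\neg x\lor_{\mathrm{WK}}g'(x,y)$, where $g'$ arises from $g$ by negating, if necessary, its first argument and its value. Hence condition (3) fails.
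\end{proof}

\paragraph{Fragments of Cooper's algebra with $\tv$ alone designated.}
Cooper's conjunction, disjunction and conditional are not monotone. So every Boolean-based matrix containing one of them is finitely axiomatizable. The picture changes for term-definable fragments. Cooper's algebra is quasi-primal, with $\{\uv\}$ as its only proper subalgebra~\cite{OL}, and it has no non-trivial automorphism. It therefore defines every operation that sends $(\uv,\dots,\uv)$ to $\uv$.

One such operation is Berry's function $G$, which is $\tv$ above any of the tuples
\[
(\tv,\fv,\uv),\qquad(\uv,\tv,\fv),\qquad(\fv,\uv,\tv)
\]
and $\uv$ elsewhere. Let $G'$ be the stable operation with the same trace and with values $\tv,\fv,\fv$ on these tuples.

\begin{corollary}\label{cor:chain}
Let $D=\{\tv\}$. In the sequence
\[
\{\neg,\lor_{\mathrm{WK}}\},\quad\{\neg,\lor_{\mathrm{WK}},L\},\quad\{\neg,\mc\},\quad\{\neg,\mc,G\},\quad\{\neg,\mc,G'\},
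\]
each set of connectives is definable from the next. The first, third and fifth matrices are finitely axiomatizable, and the second and fourth are not.
\end{corollary}
\begin{proof}
All these connectives are stable. Definability follows from Lemma~\ref{lem:def}(2), applied to $\neg x\mc y$, together with $L(y,x)=y\mc\dd(x)$ and $G=\dd(G')$. The first and third matrices fall under Corollary~\ref{cor:usual}. In the fifth, the cyclic permutations of $G'$ separate its trace, so no connective is opaque.

In the second, replacing $L(y,x)$ by $\dd(y)$ shows that every polynomial lies below a weak Kleene polynomial. The operation $\mc$ does not, since it is classical at $(\fv,\uv)$ and depends classically on its second argument. As $L$ is lazy, condition (3) holds.

In the fourth, replacing $G$ by $\tv$ shows that every polynomial lies below a polynomial in $\neg,\mc$. By induction, the latter is constant or has a mandatory position. Each position is a gap in some member of $\Tr G$. So a polynomial that is classical on $\Tr G$ is constant there, and $G$ is opaque.
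\end{proof}

With the strong Kleene connectives, $x\mc y$ is defined by $(\neg x\lor y)\land(x\lor\neg x)$. The second matrix thus determines a fragment of strong Kleene logic, between Bochvar's logic and McCarthy's, that has no finite calculus.

\paragraph{Classical atoms.}
Cooper only admits valuations that are classical on the variables. Write $\vdash^{b}_\M$ for the resulting consequence relation, which need not be structural. As in~\cite{OL}, we allow rules in which a specified variable may be instantiated only by variables.

\begin{corollary}
If $\M$ is Boolean-based and finitely axiomatizable, in particular if it is Boolean-based with $D=\{\uv,\tv\}$, then $\vdash^b_\M$ is axiomatized by adding one such rule to a finite calculus for $\M$.
\end{corollary}
\begin{proof}
If $D=\{\tv\}$, some formula $\delta(p)$ is designated exactly when $p\in B$. Take $p\lor\neg p$ if $\uv\lor\uv=\uv$, and use Lemma~\ref{lem:def}(1) otherwise. Add the axiom $\delta(p)$, with $p$ restricted to variables.

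If $D=\{\uv,\tv\}$, take a proper disjunction $\oplus$ and add the rule $p\oplus z,\neg p\oplus z/z$, again with $p$ restricted to variables. This rule is sound for $\vdash_\M^b$. Let $\Gamma\vdash^b_\M\phi$, where by compactness $\Gamma$ is finite, and let $p_1,\dots,p_n$ be the variables involved. For every choice of $\ell_i\in\{p_i,\neg p_i\}$ we have $\Gamma\vdash_\M\ell_1\oplus(\ell_2\oplus\dots(\ell_n\oplus\phi)\dots)$. The new rule eliminates the literals one at a time.
\end{proof}

\begin{remark}\label{rem:negation}
The requirement $\neg\uv=\uv$ cannot be dropped from Theorem~\ref{thm:main}. Let $D=\{\tv\}$, and let $\neg$ and $\lor$ act classically after replacing $\uv$ by $\tv$, so that $\neg$ is unstable. Let $x*y$ be $\uv$ at $(\uv,\uv)$ and $\tv$ elsewhere. Call a formula \emph{pure} if it is built from variables by $*$ alone. For $n\ge2$, the formula $\theta=\neg p_1\lor\dots\lor\neg p_n$ entails the pure formula $p_1*\dots*p_n$. However, the impure consequences of $\theta$ are closed under all sound rules with fewer than $n$ variables.

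To see this, take an instance of such a rule at $\bar\psi$ whose premises are impure consequences of $\theta$. Choose $p_i$ different from every $\psi_j$, and let $v$ make $p_i$ false and all other variables true. Then $v(\theta)=\tv$, and $v(\psi_j)=\tv$ for every pure $\psi_j$. In the tuple $v(\bar\psi)$, change the entries of the pure $\psi_j$ to $\uv$. The premises of the rule remain $\tv$, while a conclusion with pure instance would become $\uv$. So the instantiated conclusion is impure, and the matrix is not finitely axiomatizable.
\end{remark}

\section{Future work}\label{sec:fut}

For Boolean-based matrices, the only obstacle to a finite Hilbert calculus is a stable operation whose minimal inputs the language cannot distinguish. Several neighbouring questions are not settled here.

\begin{enumerate}
\item Remark~\ref{rem:negation} shows that a different obstacle appears when negation sends the gap to a classical value. A classification of that case would complete the picture for three-valued matrices with classically behaved negation and disjunction.

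\item We have treated the designated sets $\{\tv\}$ and $\{\uv,\tv\}$. The set $\{\uv\}$ and the order-preserving logics proposed in~\cite{OL} remain to be classified in the same generality.

\item We do not know which of the matrices in Theorem~\ref{thm:opaque} become finitely axiomatizable under Cooper's restriction to classical atoms.

\item Definability among monotone three-valued operations has been studied under the name of degrees of parallelism~\cite{Bucciarelli}. It would be interesting to locate the finitely axiomatizable logics in that hierarchy, to see whether the alternation in Corollary~\ref{cor:chain} can continue indefinitely, and to determine the complexity of deciding opacity.
\end{enumerate}

\end{document}
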